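# Network Revenue Management under the Markov Chain Choice Model with Monotone Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the choice based linear program for network revenue management when customers move over a Markov chain in which several states may display the same product, so that the next move of a customer can depend on her history. With one state per product, Feldman and Topaloglu (2017) showed that this exponentially large linear program has a small equivalent formulation and an optimal solution that offers nested subsets of products. We extend both conclusions to chains with monotone memory. Roughly, this condition lets one state of a product lead to larger future purchase probabilities than another only if a customer in the former state has surely seen the products that lead to the latter. For such a chain with $L$ states, $n$ products and $m$ resources, we give an equivalent linear program with $O(L^2)$ variables and $m+O(L^2)$ constraints. We recover, in polynomial time, an optimal solution that offers at most $\min\{m,n\}+1$ nested subsets. With $L\le 2n$, our class contains every mixture of a Markov chain choice model and an independent demand model. More generally, it contains every model in which one matrix governs the first transition and an entrywise larger matrix governs all later ones. This entrywise condition cannot be relaxed by any factor $1+\epsilon$, since there are then instances in which every exact linear formulation of the achievable sales has $2^{\Omega(n/\log n)}$ inequalities.

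---

A firm that sells products over a network of resources must decide which products to keep available, knowing that closing one product diverts demand to others. The standard planning tool is the choice based linear program, which assigns a frequency to each subset of products. Because it has $2^n$ variables, one would like to replace it with a small linear program that works directly with sales. Whether this is possible depends on how customers choose.

Feldman and Topaloglu (2017) showed that it is possible under the Markov chain choice model. Their Theorems 7 and 9 reduce the choice based linear program to one with $2n$ variables and recover an optimal solution that offers at most $n+1$ nested subsets. As they point out, customers in this model have no memory. A customer who finds her first choice unavailable behaves exactly like one who reaches the same product after several substitutions. Memory is easy to model by letting several states display one product. The difficulty is that the reduced linear program then treats these states separately and may open a product in one state while closing it in another. In this paper, we show that polynomially many additional constraints restore exactness for a broad class of such models.

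**Contributions.** First, we define a condition that we call monotone memory and give a simple test for it (Lemma 1). The condition is vacuous when each product has one state. It holds, with $O(n)$ states, for mixtures of Markov chain and independent demand models, for models whose first transition probabilities are no larger than their later ones, and for certain models with price ladders or product categories.

Second, under monotone memory, we show that the choice based linear program is equivalent to a linear program whose size is quadratic in the number of states (Theorem 5). With one state per product, this linear program is exactly that of Feldman and Topaloglu (2017). Our additional constraints impose several disjunctions separately, which would ordinarily give only a relaxation. The main step is to show that a single nested decomposition of a feasible solution respects all of the required relations between states at once (Lemma 4).

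Third, under the same condition, we recover in polynomial time an optimal solution to the choice based linear program that offers at most $\min\{m,n\}+1$ nested subsets of products (Theorem 7).

Fourth, we give unconditional lower bounds of $2^{\Omega(n/\log n)}$ on the size of exact linear formulations for two classes of models that narrowly fail to have monotone memory (Theorem 8). Both classes use at most two states per product.

**Related Literature.** The choice based linear program is due to Gallego et al. (2004) and Liu and van Ryzin (2008). Gallego et al. (2015) give a small equivalent formulation under the multinomial logit and general attraction models. Blanchet et al. (2016) analyze the Markov chain choice model and show that it contains the multinomial logit model. Dong et al. (2019) study pricing under this model, and Désir et al. (2020) study constrained assortment problems.

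Besides Feldman and Topaloglu (2017), two papers are close to ours. Cao et al. (2023) give an equivalent formulation of quadratic size, with nested solutions, for a mixture of multinomial logit and independent demand models. Our theorem covers their model with a formulation of the same order of size, and it allows an arbitrary Markov chain in place of the multinomial logit model. Ma (2023) gives a condition on distributions of preference lists under which no randomized mechanism earns more than the best assortment. His linear program has variables for every list, and a Markov chain can generate $n!$ lists. He notes that his condition covers a Markov chain mixed with independent demand, but that finding an assortment algorithm for this mixture is open. Our condition is modeled on his. Every distribution that satisfies his condition has a representation with monotone memory, and so do some that violate it. Our formulation grows with the number of states rather than the number of lists. Its special case without resources gives the assortment algorithm for the mixture.

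We borrow several ideas. Lemma 2 adapts the monotone stopping argument of Ma (2023) from lists to states, using adjusted revenues as in Désir et al. (2020). Lemma 3 is the decomposition of Feldman and Topaloglu (2017), and Feinberg and Rothblum (2012) give related decompositions for Markov decision processes. Our additional variables follow the disjunctive programming approach of Balas (1998). One step of Lemma 4 is a least element argument familiar from linear complementarity theory (Cottle et al. 1992).

**Organization.** Section 1 defines the choice model, and Section 2 gives examples. Section 3 compares opening states with offering products. Section 4 establishes the equivalent linear program, and Section 5 recovers the nested solution. Section 6 proves the lower bounds. Section 7 concludes.

## 1 Markov Chain Choice Model with Memory

The products are indexed by $N=\{1,\ldots,n\}$, and $V$ is a set of $L$ states. Each state $s$ either displays one product $\pi(s)$ or is blank. We write $V_j$ for the states that display product $j$ and let $V_S=\bigcup_{j\in S}V_j$. A customer starts in state $s$ with probability $\lambda_s$, where $\sum_{s\in V}\lambda_s\le 1$. If her state displays an offered product, then she buys it. Otherwise, she moves from $s$ to $v$ with probability $\rho_{s,v}$ and leaves with the remaining probability. The usual Markov chain choice model is the case with one state per product and no blank states.

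We add an entrance node $0\notin V$ and set $\rho_{0,s}=\lambda_s$. A *walk* is a sequence $0,s_1,\ldots,s_k$ in which each move has positive probability. We assume that each state is the end of some walk, since other states can be deleted. We also assume that a customer who is offered nothing eventually leaves, so the powers of the matrix $\{\rho_{s,v}:s,v\in V\}$ tend to zero. The sequence of states that such a customer visits is her *trajectory*.

In the analysis, we allow any set $A\subseteq V_N$ of states to be open, with the customer buying at the first open state on her trajectory. Let $X_{s,A}$ be the probability that she buys in state $s$, and let $Z_{s,A}$ be the expected number of her visits to $s$ that do not end in a purchase. The pair $(X_A,Z_A)$ is the unique solution to

$$
\begin{aligned}
&X_{s,A}+Z_{s,A}=\lambda_s+\sum_{v\in V}\rho_{v,s}Z_{v,A}\quad\forall\, s\in V,\\
&X_{s,A}=0\quad\forall\, s\notin A,\qquad\qquad Z_{s,A}=0\quad\forall\, s\in A.
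\end{aligned}\tag{Balance}
$$

For $x\in\Re^V$, define $\Pi x\in\Re^n$ by $(\Pi x)_j=\sum_{s\in V_j}x_s$. If we offer the subset $S$ of products, then the vector of purchase probabilities is $P_S=(P_{1,S},\ldots,P_{n,S})=\Pi X_{V_S}$. The *sales polytope* is

$$\mathcal P=\operatorname{conv}\{P_S:S\subseteq N\}.$$

We use three elementary facts.

- **(F1)** If $D\subseteq V$ and $e\in\Re^D_+$ satisfies $e_s\le\sum_{v\in D}\rho_{v,s}e_v$ for all $s\in D$, then $e=0$.
- **(F2)** If $A,B\subseteq V_N$, $X_{s,A}=0$ for all $s\notin B$ and $Z_{s,A}=0$ for all $s\in B$, then $(X_B,Z_B)=(X_A,Z_A)$.
- **(F3)** If $s\in B\subseteq A\subseteq V_N$, then $X_{s,B}\ge X_{s,A}$.

The first follows by iterating the inequality, and the second by uniqueness in the Balance equations. The third holds because a trajectory that first meets $A$ at $s$ also first meets $B$ at $s$.

We now compare the histories that lead to two states. Let $C(t)$ be the set of products that are displayed somewhere on every walk ending at $t$. Thus, $j\in C(t)$ if and only if deleting $V_j$ destroys all walks to $t$, which we can check by a graph search. For $g\in V\cup\{0\}$, a set $D\subseteq V\setminus\{g\}$ is a *region behind $g$* if it can be entered only from $g$. That is, $\rho_{v,s}=0$ whenever $s\in D$ and $v\in(V\cup\{0\})\setminus(D\cup\{g\})$.

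For distinct states $s$ and $t$ that display the same product, we write $s\preceq t$ if there are regions $U$ and $D$ behind a common node such that $s\in U$, $t\in D$, and every product displayed in $U$ belongs to $C(t)$. A union of regions behind $g$ is a region behind $g$, so we may always take $U\subseteq D$.

The basic case is $g=0$ and $D=V$. It gives $s\preceq t$ whenever each product that a customer might see on her way to $s$ is certain to be seen on her way to $t$. Other choices of $g$ let us ignore what happened before the customer last left $g$. We do not require $\preceq$ to be transitive or antisymmetric.

Let $P^s_{i,S}$ be the probability that a customer who is currently in state $s$ ends up buying product $i$ when we offer $S$.

**Definition.** *The choice model has* monotone memory *if the following holds for every product $j$, every ordered pair of distinct states $s,t\in V_j$, and every $S\subseteq N\setminus\{j\}$ under which each of $s$ and $t$ is visited with positive probability:*

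$$s\preceq t\qquad\text{or}\qquad P^t_{i,S}\le P^s_{i,S}\quad\forall\, i\in N.$$

## 2 Choice Models with Monotone Memory

The definition refers to all subsets of products. The next lemma gives a sufficient condition that involves only single transitions.

**Lemma 1** *Assume that the states of each product $j$ can be listed as $(j,1),\ldots,(j,h_j)$ so that, whenever $\ell<\ell'$, we have $(j,\ell)\preceq(j,\ell')$ and*

$$\sum_{v\in W}\rho_{(j,\ell),v}\le\sum_{v\in W}\rho_{(j,\ell'),v}$$

*for every set $W$ that either consists of one blank state or has the form $\{(i,b),\ldots,(i,h_i)\}$. Then, the choice model has monotone memory.*

*Proof.* Fix $S$ and $i$. Let $f^k(s)$ be the probability that a customer in state $s$ buys product $i$ after at most $k$ further moves. We claim that $f^k$ is nondecreasing along the list of each product. The function $f^0$ is constant on each list. If the claim holds for $f^k$, then $f^k$ is a nonnegative combination of the indicator functions of the sets $W$. For $j\in S$, the function $f^{k+1}$ is constant on $V_j$. For $j\notin S$, we have $f^{k+1}(s)=\sum_v\rho_{s,v}f^k(v)$ on $V_j$, which is nondecreasing along the list by assumption. This proves the claim.

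Letting $k\to\infty$, we get $P^t_{i,S}\le P^s_{i,S}$ whenever $t$ is listed before $s$. If $s$ is listed before $t$, then $s\preceq t$. $\square$

We give four examples. In each, states that lie on no walk are understood to be deleted.

**First Substitution Models.** Each product $j$ has two states, and customers arrive only into the states $(j,1)$. A customer moves from $(j,1)$ to $(i,2)$ with probability $\alpha_{j,i}$, and from $(j,2)$ to $(i,2)$ with probability $\beta_{j,i}$. So, $\alpha$ governs her first substitution and $\beta$ governs the rest. Since $\{(j,1)\}$ is a region behind $0$, we have $(j,1)\preceq(j,2)$. By Lemma 1, the model has monotone memory whenever $\alpha\le\beta$ entrywise.

In particular, suppose that a customer wants only product $j$ with probability $d_j$, and that with probability $\mu_j$ she starts at product $j$ and follows a Markov chain with transition matrix $\beta$. This mixture is the case $\lambda_{(j,1)}=d_j+\mu_j$ and $\alpha_{j,i}=\beta_{j,i}\,\mu_j/(d_j+\mu_j)$. If the chain represents a multinomial logit model, then we obtain the model of Cao et al. (2023).

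**Price Ladders with Captive Customers.** Each item has finitely many possible prices, and a product is an item together with a price. On each visit to item $i$, a customer is willing to pay its $\ell$-th lowest price with probability $\phi_{i,\ell}>0$, which is nonincreasing in $\ell$. She buys at the lowest offered price if she is willing to pay it. Otherwise, a flexible customer moves among the items according to a Markov chain, in the spirit of Dong et al. (2019), whereas a captive customer leaves.

We give each item a captive ladder and a flexible ladder, each with one state per price. On either ladder, a customer climbs from rung $\ell$ to rung $\ell+1$ with probability $\phi_{i,\ell+1}/\phi_{i,\ell}$. Captive customers enter at the first rung of their ladder. Flexible customers reach an item through a blank state, which leads to the first rung with probability $\phi_{i,1}$. The first $\ell$ captive rungs form a region behind $0$, and their products appear on every walk to the $\ell$-th flexible rung. Listing captive states first, Lemma 1 applies with $L\le 3n$.

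**Product Categories.** Partition the products into categories, and give each category a blank state through which it is entered. From this state, a customer moves to a state $(j,1)$ in the category. From $(j,1)$ or $(j,2)$, she moves to a state $(i,2)$ in the same category, moves to a blank state, or leaves. Assume that each state is at least as likely to follow $(j,2)$ as to follow $(j,1)$. The set $\{(j,1)\}$ and the set of all nonblank states in its category are regions behind the same blank state. So, Lemma 1 applies with $L\le 3n$.

**Preference Lists.** The condition of Ma (2023) concerns two prefixes of preference lists that end with the same product. It requires them to give equal conditional purchase probabilities under every subset disjoint from both, except that a prefix containing the products of the other may give larger ones. Take the prefixes as states, each displaying its last product. The initial segments of a prefix $s$ form a region behind $0$, so $s\preceq t$ whenever $t$ ends with the same product and contains all products of $s$. Hence, his condition implies monotone memory, although this representation can have many states.

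The converse fails. The equally likely lists $(1,3)$, $(2,3)$, $(1,4,3,5)$ and $(2,4,3,5)$ arise from the previous example with the categories $\{1\}$, $\{2\}$, $\{3,4\}$ and $\{5\}$. Neither of the prefixes $(2,3)$ and $(1,4,3)$ contains the other, yet under $S=\{5\}$ they lead to a purchase with probabilities zero and one.

## 3 Assortment Optimization over States

We call $A\subseteq V_N$ *admissible* if $s\in A$ and $s\preceq t$ imply $t\in A$. Each set $V_S$ is admissible, but an admissible set may open only some of the states of a product. The next lemma shows that this freedom produces no new sales vectors.

**Lemma 2** *Under monotone memory, we have $\Pi X_A\in\mathcal P$ for every admissible set $A$.*

*Proof.* Fix $r\in\Re^n_+$ and let $\mathsf{Rev}(B)=r^\top\Pi X_B$. We first show that $\mathsf{Rev}(A)\le r^\top P_S$ for some $S\subseteq N$. We may replace $A$ with an inclusionwise maximal admissible set among those with revenue at least $\mathsf{Rev}(A)$. Let $S=\{j:V_j\subseteq A\}$ and suppose that $\mathsf{Rev}(A)>r^\top P_S$.

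For $v\in V_N$, define the adjusted revenue $\bar r_v=r_{\pi(v)}-\sum_{i\in N}r_iP^v_{i,S}$, which is zero on $V_S$. If $V_S\subseteq B\subseteq V_N$, then a trajectory meets $B$ no later than it meets $V_S$. Conditioning on its first state in $B$ gives $P_{i,S}=\sum_{v\in B}X_{v,B}P^v_{i,S}$. Therefore,

$$\mathsf{Rev}(B)-r^\top P_S=\sum_{v\in B}X_{v,B}\,\bar r_v.\tag{Gain}$$

The right side is the expected adjusted revenue of the first state in $B$ on the trajectory, counted as zero if there is no such state.

Let $s$ maximize $\bar r_s$ among the states with $X_{s,A}>0$. By the Gain identity, we have $\bar r_s>0$, so the product $j=\pi(s)$ is not in $S$. Thus, $A'=A\cup V_j$ strictly contains $A$. It is admissible because $\preceq$ relates only states of the same product.

Consider a trajectory with positive probability. It contributes equally to the Gain identities for $A$ and $A'$, unless its first state in $A'$ is some $t\in V_j\setminus A$. In that case, each of $s$ and $t$ is visited with positive probability under $S$, because $X_{s,A}>0$, $X_{t,A'}>0$ and $V_S\subseteq A\subseteq A'$. Since $s\in A$ and $t\notin A$, we do not have $s\preceq t$. Monotone memory and $r\ge0$ then give $\bar r_t\ge\bar r_s$. The contribution of the same trajectory under $A$ is at most $\bar r_s$, by the choice of $s$ and the fact that $\bar r_s>0$. Hence, $\mathsf{Rev}(A')\ge\mathsf{Rev}(A)$, contradicting the maximality of $A$.

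Now let $A$ be any admissible set, let $r\in\Re^n$ be arbitrary, and write $r^+$ for its positive part. Choose $S$ with $(r^+)^\top\Pi X_A\le(r^+)^\top P_S$, and let $S'=\{j\in S:r_j>0\}$. By (F3),

$$r^\top\Pi X_A\le(r^+)^\top\Pi X_A\le(r^+)^\top P_S\le r^\top P_{S'}.$$

So, no hyperplane strictly separates $\Pi X_A$ from $\mathcal P$. $\square$

By Lemma 2, a formulation does not have to open all states of a product together. It is enough that its feasible solutions decompose into admissible sets.

## 4 Network Revenue Management

The resources are indexed by $M=\{1,\ldots,m\}$, and resource $q$ has capacity $c_q\ge0$. A sale of product $j$ earns $r_j$ and uses $a_{q,j}$ units of resource $q$. There are $T$ time periods, each with at most one customer. Letting $u_S$ be the probability of offering $S$, we want to solve

$$
\max_{u\ge0}\Bigg\{\sum_{S\subseteq N}\sum_{j\in N}T\,r_jP_{j,S}\,u_S\;:\;\sum_{S\subseteq N}\sum_{j\in N}T\,a_{q,j}P_{j,S}\,u_S\le c_q\ \ \forall\, q\in M,\quad\sum_{S\subseteq N}u_S=1\Bigg\}.\tag{Choice Based}
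$$

Let $V^*$ be the set of states whose product is also displayed by another state. Our formulation has the variables $x,z\in\Re^V_+$ and, for each $t\in V^*$, the variables $x^t,z^t\in\Re^V_+$ and $\theta^t\ge0$. The pair $(x,z)$ records the expected purchases and unsuccessful visits in each state. The pair $(x^t,z^t)$ is the part of $(x,z)$ that arises when we offer at least one product in $C(t)$, and $\theta^t$ is the probability of doing so. The formulation is

$$
\begin{aligned}
\max\quad&\sum_{j\in N}T\,r_j(\Pi x)_j&&&&\text{(Compact)}\\
\text{subject to}\quad&\sum_{j\in N}T\,a_{q,j}(\Pi x)_j\le c_q&&\forall\, q\in M,\\
&x_s+z_s=\lambda_s+\sum_{v\in V}\rho_{v,s}z_v&&\forall\, s\in V,&&(1)\\
&x_s=0&&\forall\, s\in V\setminus V_N,&&(2)\\
&x^t_s+z^t_s=\theta^t\lambda_s+\sum_{v\in V}\rho_{v,s}z^t_v&&\forall\, t\in V^*,\ s\in V,&&(3)\\
&x^t\le x,\quad z^t\le z,\quad\theta^t\le1,\quad z^t_t=0&&\forall\, t\in V^*,&&(4)\\
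&x^t_s=x_s&&\forall\, t\in V^*,\ s\in V_{C(t)}.&&(5)
\end{aligned}
$$

It has $2L+(2L+1)|V^*|$ variables and $m+O(L+L|V^*|)$ constraints. Under the usual Markov chain choice model, constraints (2)–(5) disappear and we are left with the reduced linear program of Feldman and Topaloglu (2017). We use $\mathcal F$ to denote the set of pairs $(x,z)$ that extend to a nonnegative solution to (1)–(5).

A *flow of size $\theta$* is a nonnegative pair $(x,z)$ that satisfies (1) and (2) with $\lambda$ replaced by $\theta\lambda$. We begin with the decomposition of Feldman and Topaloglu (2017). We include a proof because many of our states have zero arrival probability.

**Lemma 3** *For any flow $(x,z)$ of size $\theta>0$, there are sets $A^1\supseteq\ldots\supseteq A^K$ with $A^1=\{s:x_s>0\}$ and positive scalars $\gamma^1,\ldots,\gamma^K$ summing to $\theta$ such that $(x,z)=\sum_{k=1}^K\gamma^k(X_{A^k},Z_{A^k})$.*

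*Proof.* We use induction on the size of $A=\{s:x_s>0\}$. Let $e=(\theta Z_A-z)^+$. If $e_s>0$, then $s\notin A$, so $x_s=X_{s,A}=0$ and

$$e_s=\sum_{v\in V}\rho_{v,s}(\theta Z_{v,A}-z_v)\le\sum_{v\in V}\rho_{v,s}e_v.$$

The inequality $e_s\le\sum_v\rho_{v,s}e_v$ also holds when $e_s=0$. By (F1), we get $z\ge\theta Z_A$.

Let $\gamma$ be the largest number in $[0,\theta]$ with $\gamma X_A\le x$. It is positive because $X_A$ vanishes outside $A$. The pair $(x-\gamma X_A,z-\gamma Z_A)$ is a flow of size $\theta-\gamma$. If $\gamma=\theta$, which includes the case $A=\varnothing$, then this flow is zero by (F1) and (1), and we are done. Otherwise, the support of $x-\gamma X_A$ is a strict subset of $A$, and the induction hypothesis applies. $\square$

The next lemma is the main step. Although the Compact linear program treats each $t\in V^*$ separately, the one decomposition in Lemma 3 respects every relation $s\preceq t$.

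**Lemma 4** *Let $(x,z)\in\mathcal F$, and let $A^1,\ldots,A^K$ be as in Lemma 3. If $s\preceq t$ and $Z_{s,A^k}=0$, then $Z_{t,A^k}=0$. Consequently, under monotone memory, we have $\Pi X_{A^k}\in\mathcal P$ for all $k$.*

*Proof.* Fix $s\preceq t$, along with regions $U\subseteq D$ behind a node $g$ that certify this relation. Note that $t\in V^*$. For any flow $(x',z')$, we let $z'_0$ denote its size. In particular, $Z_{0,A}=z_0=1$ and $z^t_0=\theta^t$. With this convention, for each $W\in\{U,D\}$, every flow satisfies

$$x'_v+z'_v=\rho_{g,v}z'_g+\sum_{w\in W}\rho_{w,v}z'_w\quad\forall\, v\in W.\tag{Region}$$

Divide $[0,1]$ into consecutive intervals $I^1,\ldots,I^K$ of lengths $\gamma^1,\ldots,\gamma^K$. Let $A(\xi)=A^k$ for $\xi\in I^k$, so that $A(\xi)$ shrinks as $\xi$ grows. For $\tau\in[0,1]$, define the flow of size $\tau$ given by

$$x(\tau)=\int_0^\tau X_{A(\xi)}\,d\xi,\qquad z(\tau)=\int_0^\tau Z_{A(\xi)}\,d\xi.$$

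The function $z_g(\tau)$ is continuous and goes from zero to $z_g$. By (4), we have $0\le z^t_g\le z_g$. So, we can fix $\tau$ with $z_g(\tau)=z^t_g$. When we subtract the Region equations for $(x(\tau),z(\tau))$ and $(x^t,z^t)$, the terms involving $g$ cancel.

First, we show that $z_v(\tau)\le z^t_v$ for all $v\in D$. Let $e_v=(z_v(\tau)-z^t_v)^+$ for $v\in D$. If $e_v>0$, then $z_v(\tau)>0$, so $v\notin A(\xi)$ for some $\xi<\tau$. Since the sets are nested, we have $v\notin A(\xi)$ for all $\xi>\tau$. Thus, $x_v(\tau)=x_v\ge x^t_v$, and the Region equations for $D$ give

$$e_v=x^t_v-x_v(\tau)+\sum_{w\in D}\rho_{w,v}\big(z_w(\tau)-z^t_w\big)\le\sum_{w\in D}\rho_{w,v}e_w.$$

By (F1), we get $e=0$. Since $t\in D$ and $z^t_t=0$, it follows that

$$z_t(\tau)=0.\tag{6}$$

Second, we consider the region $U$. Each state $v\in U$ is blank or displays a product in $C(t)$, so $x^t_v=x_v$ by (2), (4) and (5). Let $f_v=z^t_v-z_v(\tau)$, which is nonnegative on $U\subseteq D$. The Region equations for $U$ give

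$$\big(x_v-x_v(\tau)\big)+f_v=\sum_{w\in U}\rho_{w,v}f_w\quad\forall\, v\in U.$$

The term in parentheses is nonnegative, so $f=0$ on $U$ by (F1). Therefore,

$$x_v(\tau)=x_v\quad\forall\, v\in U.\tag{7}$$

Third, we assume that $Z_{t,A^k}>0$ and show that $Z_{s,A^k}>0$. By (6), the set $I^k\cap[0,\tau]$ has length zero. So, $I^k\cap[\tau,1]$ has positive length, and (7) implies that $X_{v,A^k}=0$ for all $v\in U$. We also have $Z_{g,A^k}>0$, since otherwise the Region equations for $D$ and (F1) would give $Z_{t,A^k}=0$. Take any walk ending at $s$. Its last node outside $U$ must be $g$. For consecutive nodes $w,v$ on the walk from that point on, we have $v\in U$, so the Region equations give $Z_{v,A^k}\ge\rho_{w,v}Z_{w,A^k}$. Following the walk from $g$ to $s$, we obtain $Z_{s,A^k}>0$. This proves the first statement.

By the first statement, the set $B=\{v\in V_N:Z_{v,A^k}=0\}$ is admissible. It contains $A^k$, so $X_B=X_{A^k}$ by (F2). Lemma 2 now gives $\Pi X_{A^k}\in\mathcal P$. $\square$

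We can now prove our main result.

**Theorem 5** *Under monotone memory, we have $\mathcal P=\{\Pi x:(x,z)\in\mathcal F\}$. Consequently, the* Choice Based *and* Compact *linear programs have the same optimal objective value. Furthermore, if $\hat x$ is part of an optimal solution to the* Compact *linear program, then there is a probability distribution $\hat u$ with $\sum_S\hat u_SP_S=\Pi\hat x$, and any such distribution is optimal for the* Choice Based *linear program.*

*Proof.* Let $u$ be a probability distribution over the subsets of $N$. Define

$$(x,z)=\sum_{S\subseteq N}u_S(X_{V_S},Z_{V_S}),\qquad(x^t,z^t,\theta^t)=\sum_{S:\,S\cap C(t)\ne\varnothing}u_S(X_{V_S},Z_{V_S},1).$$

Constraints (1)–(3) follow from the Balance equations, and the inequalities in (4) are immediate. If $S\cap C(t)\ne\varnothing$, then every walk ending at $t$ contains a state in $V_S$, so $Z_{t,V_S}=0$. Hence, $z^t_t=0$. If $s\in V_{C(t)}$ and $X_{s,V_S}>0$, then $\pi(s)\in S\cap C(t)$, which gives (5). Thus, $(x,z)\in\mathcal F$ and $\Pi x=\sum_Su_SP_S$.

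Conversely, let $(x,z)\in\mathcal F$. By Lemma 3, the vector $\Pi x$ is a convex combination of the vectors $\Pi X_{A^k}$. These vectors lie in $\mathcal P$ by Lemma 4, so $\Pi x\in\mathcal P$.

Therefore, both linear programs maximize $T\,r^\top y$ over the vectors $y\in\mathcal P$ that satisfy $\sum_jT\,a_{q,j}y_j\le c_q$ for all $q\in M$, where $y=\sum_Su_SP_S$ in one and $y=\Pi x$ in the other. The remaining statements follow. $\square$

The first paragraph of the proof does not use monotone memory. So, for any chain with memory, the Compact linear program gives an upper bound on the optimal objective value of the Choice Based linear program.

## 5 Recovering the Optimal Solution

The sets in Lemma 3 consist of states and need not correspond to subsets of products. To find the subsets to offer, we work directly with the sales vector. The next lemma shows that we can offer all products with positive remaining sales until the sales of one of them are used up.

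**Lemma 6** *Assume monotone memory. Let $\theta>0$, let $y\in\theta\mathcal P$ be nonzero, and define $S=\{j:y_j>0\}$. Then, $P_S\ne0$, and $\gamma=\min\{y_j/P_{j,S}:P_{j,S}>0\}$ satisfies $0<\gamma\le\theta$ and $y-\gamma P_S\in(\theta-\gamma)\mathcal P$.*

*Proof.* We first claim that $y-\epsilon P_S\in(\theta-\epsilon)\mathcal P$ for some $\epsilon\in(0,\theta]$. By scaling, it is enough to consider $\theta=1$. Write $y=\sum_{S'}u_{S'}P_{S'}$ for a probability distribution $u$. If $u_{S'}>0$, then $P_{j,S'}=0$ for all $j\notin S$, so (F2) lets us replace $S'$ with $S'\cap S$. Thus, we may assume that $u$ uses only subsets of $S$.

Let $(x,z)=\sum_{S'}u_{S'}(X_{V_{S'}},Z_{V_{S'}})$, which lies in $\mathcal F$ by the proof of Theorem 5. Decompose it as in Lemma 3. The first set $A^1=\{s:x_s>0\}$ is contained in $V_S$. If $X_{s,V_S}>0$, then $y_{\pi(s)}>0$, so $\pi(s)$ belongs to some $S'\subseteq S$ with $u_{S'}>0$. By (F3), we have $X_{s,V_{S'}}>0$, so $s\in A^1$. Therefore, (F2) gives $X_{A^1}=X_{V_S}$. By Lemma 4,

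$$y-\gamma^1P_S=\sum_{k\ge2}\gamma^k\,\Pi X_{A^k}\in(1-\gamma^1)\mathcal P,$$

which proves the claim. Also, some $S'\subseteq S$ has $P_{S'}\ne0$. Any trajectory that meets $V_{S'}$ meets $V_S$, so $P_S\ne0$.

By compactness, there is a largest $\epsilon$ with the property in the claim. For this $\epsilon$, the vector $y'=y-\epsilon P_S$ is nonnegative and vanishes outside $S$. If $y'$ were positive on all of $S$, then we would have $\epsilon<\theta$, and applying the claim to $y'\in(\theta-\epsilon)\mathcal P$ would give a larger $\epsilon$. So, $y'_j=0$ for some $j\in S$, which implies that $\epsilon=\gamma$. $\square$

This lemma justifies the following algorithm. It applies the dimension reduction idea of Feldman and Topaloglu (2017) to the sales vector alone.

**Sales Decomposition**

**Step 0.** Solve the Compact linear program to obtain $\hat x$. Set $y^1=\Pi\hat x$ and $k=1$.

**Step 1.** Set $S^k=\{j:y^k_j>0\}$. If $S^k=\varnothing$, then set $\gamma^k=1-\sum_{\ell<k}\gamma^\ell$ and stop.

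**Step 2.** Compute $P_{S^k}$ from the Balance equations. Set $\gamma^k=\min\{y^k_j/P_{j,S^k}:P_{j,S^k}>0\}$.

**Step 3.** Set $y^{k+1}=y^k-\gamma^kP_{S^k}$, increase $k$ by one and return to Step 1.

**Theorem 7** *Under monotone memory, the* Sales Decomposition *algorithm stops at an iteration $K\le n+1$ with $S^1\supsetneq\ldots\supsetneq S^K$, and offering $S^k$ with probability $\gamma^k$ is optimal for the* Choice Based *linear program. Furthermore, there is an optimal solution that uses at most $\min\{m,n\}+1$ of these subsets. For rational data, we can compute it in time polynomial in the size of the input, which lists the $L$ states.*

*Proof.* By Theorem 5, we have $y^1\in\mathcal P$. By Lemma 6 and induction, the algorithm is well defined, $\sum_{\ell<k}\gamma^\ell\le1$ and $y^k\in(1-\sum_{\ell<k}\gamma^\ell)\mathcal P$ at each iteration $k$. Step 3 turns at least one positive component into zero and leaves the zero components unchanged. So, the subsets decrease strictly and $K\le n+1$. At termination, the weights are nonnegative, sum to one and satisfy $\sum_k\gamma^kP_{S^k}=\Pi\hat x$. They are optimal by Theorem 5.

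Restricting the Choice Based linear program to $S^1,\ldots,S^K$ therefore preserves its optimal objective value. The restricted problem has $m+1$ constraints and at most $n+1$ variables, so a basic optimal solution uses at most $\min\{m,n\}+1$ subsets.

The whole computation solves two linear programs of polynomial size and at most $n$ systems of Balance equations. Choosing one product that drops out at each iteration shows that $\gamma^1,\ldots,\gamma^{K-1}$ solve a nonsingular triangular system with coefficients $P_{j,S^k}$ and right side taken from $y^1$. So, all intermediate numbers have polynomial encoding length. $\square$

Taking $m=0$ in Theorem 7 gives a polynomial time algorithm for the assortment problem $\max_{S\subseteq N}r^\top P_S$ under monotone memory.

## 6 Choice Models without Monotone Memory

Monotone memory matches an order on the histories of customers with an order on their future purchases. In this section, we show that neither order is enough by itself to guarantee a small formulation.

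The *extension complexity* of a polytope is the smallest number of inequalities in a linear system, with any number of variables and equalities, whose feasible set is mapped onto the polytope by an affine map. It does not increase when we pass to a face or to an affine image. By Theorem 5, the sales polytope has extension complexity $O(L^2)$ under monotone memory. Göös et al. (2018) show that, for infinitely many $k$, there is a graph on $k$ vertices for which the convex hull of the indicator vectors of its independent sets has extension complexity $2^{\Omega(k/\log k)}$. The next theorem embeds these polytopes into sales polytopes.

**Theorem 8** *Fix $\epsilon>0$. For infinitely many $n$, each of the following classes contains a model with $n$ products and at most $2n$ states whose sales polytope has extension complexity $2^{\Omega(n/\log n)}$.*

*(a) First substitution models with $\beta\le\alpha\le(1+\epsilon)\beta$.*

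*(b) Mixtures of two Markov chain choice models, with possibly different arrival probabilities, whose transition matrices satisfy $\alpha\le\beta\le(1+\epsilon)\alpha$.*

*Proof.* We may assume that $\epsilon\le1$. Take a graph of Göös et al. (2018) on the vertices $1,\ldots,n-1$. Direct each edge toward its larger endpoint, and let $\deg(j)$ be the out-degree of $j$. The products are the vertices, together with product $n$. Let $\delta=1/(2n)$ and $\eta=\epsilon/8$.

Each product $j$ has the states $(j,1)$ and $(j,2)$. In case (a), every move leads to the second state of a product. In case (b), every move preserves the second coordinate of the state. The states of product $n$ receive no arrivals, and a customer who does not buy there leaves. From a state $s$ of product $j<n$, a customer moves to each out-neighbor of $j$ with probability $\delta$, and to product $n$ with probability $(1-\delta\deg(j)+\Delta_s)/4$. The remaining parameters are as follows.

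| Case | $\lambda_{(j,1)}$ | $\lambda_{(j,2)}$ | $\Delta_{(j,1)}$ | $\Delta_{(j,2)}$ |
|---|---|---|---|---|
| (a) | $\delta$ | $0$ | $0$ | $-\eta$ |
| (b) | $\delta/j$ | $\delta$ | $-\eta$ | $\eta/j$ |

Since $\delta\deg(j)<1/2$ and $|\Delta_s|\le1/8$, the transition probabilities out of each state are nonnegative and sum to less than one. The two states of a product differ only in their probabilities of moving to product $n$. Because $1-\delta\deg(j)+\Delta_s\ge1/4$, the larger of these is at most $1+8\eta=1+\epsilon$ times the smaller. So, the two models belong to the stated classes.

Let $r_j=1$ for $j<n$ and $r_n=4$. Let $\Lambda_j=\lambda_{(j,1)}+\lambda_{(j,2)}$ and $\Lambda=\sum_{j<n}\Lambda_j$. Each state $s\notin V_n$ satisfies $\sum_v\rho_{s,v}r_{\pi(v)}=1+\Delta_s$. Consider a subset $S$ with $n\in S$. Multiplying the Balance equation for each state $s$ by $r_{\pi(s)}$ and adding, we get

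$$r^\top P_S=\Lambda+\sum_{s\notin V_S}\Delta_sZ_{s,V_S}.$$

We expand the last sum over the directed paths contained in $J=N\setminus S$. A path with no edges contributes zero in both cases. A path from $i$ to $j$ with $\ell\ge1$ edges contributes $-\eta\,\delta^{\ell+1}$ in case (a) and $\eta\,\delta^{\ell+1}(1/j-1/i)$ in case (b). Both are negative, since $j>i$. Thus, $r^\top P_S\le\Lambda$, with equality if and only if $J$ is an independent set.

If $n\notin S$, then adding product $n$ does not affect the sales of the other products. So, doing so either increases $r^\top P_S$ strictly or leaves $P_S$ unchanged. It follows that

$$\{y\in\mathcal P:r^\top y=\Lambda\}=\operatorname{conv}\{P_{N\setminus J}:J\text{ is an independent set}\}$$

is a face of $\mathcal P$.

If $\chi$ is the indicator vector of an independent set $J$, then

$$P_{j,N\setminus J}=\Lambda_j(1-\chi_j)+\delta\sum_{i:\,i\to j}\Lambda_i\chi_i\quad\forall\, j<n.$$

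Indeed, both sides are zero for $j\in J$. A product $j\notin J$ receives its own arrivals and a fraction $\delta$ of the arrivals to each of its in-neighbors in $J$, which have no other visitors. This system is triangular in $\chi$, with nonzero diagonal entries $-\Lambda_j$. Hence, one affine map sends $P_{N\setminus J}$ to $\chi$ for every independent set $J$. It maps the face above onto the independent set polytope, and the result follows. $\square$

In case (a), the states satisfy $(j,1)\preceq(j,2)$, but the transition probabilities are ordered in the wrong direction. So, for first substitution models with $\alpha\le\kappa\beta$, the worst case extension complexity is $O(n^2)$ when $\kappa=1$ and $2^{\Omega(n/\log n)}$ for every fixed $\kappa>1$. In case (b), the future purchase probabilities of the two states of each product are ordered, but their histories are not.

## 7 Conclusions

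We extended the exact reduction of the choice based linear program, and the optimality of nested subsets, from the Markov chain choice model to chains with monotone memory. The formulation is quadratic in the number of states, and hence quadratic in the number of products for the first three examples in Section 2.

Several questions remain. Monotone memory is a sufficient condition, and Theorem 8 gives worst case limits rather than a characterization of the models for which the Compact linear program is exact. We do not know whether a formulation of linear size exists for mixtures of Markov chain and independent demand models. We also do not know whether every distribution that satisfies the condition of Ma (2023) has a formulation whose size is polynomial in the number of products alone. Finally, estimating these models from sales data and testing them in computational experiments are natural next steps.
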